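\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newcommand\qed{\ifhmode\unskip\nobreak\fi\quad\ifmmode\square\else\hbox{$\square$}\fi}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\KL{D_{\mathit{KL}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\normalfont}\newtheorem{remark}[theorem]{Remark}}

\begin{document}

\begin{center}\bf\Large
Transfer operators for smooth maps with critical points,\\
their largest weight, and \emph{t}-entropy
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
\begin{abstract}\noindent
Among nonnegative weights depending continuously on the singular values of the differential, we find those for which the Perron---Frobenius operator of every $C^r$ self-map $\alpha$ of a closed Riemannian $d$-manifold acts on continuous functions, whatever the critical set. Here $r>1$, and for non-integer $r$ the little H\"older class is meant. These are exactly the weights locally dominated by $|\det D\alpha|^{1/(r-1)}$. The exponent is independent of $d$ and is attained. The $t$-entropy of such an operator is the folding entropy plus the integral of the logarithm of the weight. As an application, the sum of the folding entropy and $\frac1{r-1}\int\ln|\det D\alpha|\,d\mu$ is upper semicontinuous on invariant measures, and the coefficient cannot be decreased.
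\end{abstract}

\noindent\textbf{Keywords:} {\itshape transfer operator, critical point, $t$-entropy, sup-sums principle, Kullback---Leibler divergence, folding entropy}

\section*{Introduction}

A transfer operator for a continuous self-map $\alpha$ of a compact space $X$ is a positive linear operator $A$ on $C(X)$ satisfying $A(g\circ\alpha\cdot f)=gAf$. Antonevich, Bakhtin and Lebedev \cite{ABL} expressed its spectral radius through a functional on invariant measures called $t$-entropy. Bakhtin and Lebedev \cite{BL19} then used their sup-sums principle to write $t$-entropy in terms of Kullback---Leibler divergence.

This theory puts no restriction on $\alpha$, but it needs an operator to start from. The example offered in \cite{BL19} is the Perron---Frobenius operator
\begin{equation}\label{PF}
 Af(x)=\sum_{y\in\alpha^{-1}(x)}a(y)f(y)
\end{equation}
of a local homeomorphism. For a smooth map with critical points the fibres may be infinite, and preimages appear and disappear as $x$ moves. So one may ask: \emph{which weights, computed from the differential of $\alpha$, make \eqref{PF} a transfer operator for every $C^r$ map, and what is the resulting $t$-entropy?}

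We answer this for self-maps of closed $d$-manifolds, for all $r>1$ (with the little H\"older class for non-integer $r$), and for weights that are continuous functions of the singular values of $D\alpha$. The basic fact is the inequality
\begin{equation}\label{main}
 \sup_{x\in X}\sum_{y\in\alpha^{-1}(x)}|\det D\alpha(y)|^{1/(r-1)}<\infty,
\end{equation}
together with uniform convergence of the sum (Theorems~\ref{t-sum} and~\ref{t-op}). Up to a locally bounded factor, the weight in \eqref{main} is the largest possible (Theorem~\ref{t-char}). In particular, nothing is gained by treating the singular values separately.

The $t$-entropy of these operators is Ruelle's folding entropy plus $\int\ln a\,d\mu$ (Theorem~\ref{t-tau}). This gives a variational principle for weighted preimage sums without any assumption on the critical set (Corollary~\ref{c-vp}). The sup-sums principle also converts \eqref{main} into a sharp semicontinuity theorem for folding entropy (Theorem~\ref{t-usc}).

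The closest predecessors of \eqref{main} count the branches or preimages at which the Jacobian is at least $\eta$. For $d=1$ the bound $O(\eta^{-1/(r-1)})$ is the counting lemma of Downarowicz and Maass \cite{DM}. Counts in higher dimensions were given by Burguet \cite{Bur} and recently in \cite[Theorem~3.1]{Per}; to our knowledge, their exponents grow with $d$. Inequality \eqref{main} yields the optimal count $O(\eta^{-1/(r-1)})$ in every dimension. It says more, since summing that count over dyadic $\eta$ recovers \eqref{main} only for exponents larger than $1/(r-1)$. Formulae for $t$-entropy of open expanding maps and of certain finite-sheeted covers are in \cite{BK,BL21}.

The proof borrows two ideas. One is Yomdin's use of Taylor polynomials and semialgebraic geometry \cite{Yom}. The other is the scheme of Fefferman and Phong \cite{FP}, in which one localizes at a natural scale and then eliminates variables.

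\section{Sums of Jacobians over zeros}\label{s-1}

Throughout the article
\[
 r>1,\qquad k=\lfloor r\rfloor,\qquad \theta=r-k\in[0,1),\qquad s=\frac1{r-1}.
\]
Balls are closed, $B_\rho=B(0,\rho)$, and $|\cdot|$ is the Euclidean or operator norm. For a $C^k$ map $f$ from a ball of $\R^d$ to $\R^d$ put
\[
 |f|_k=\max_{1\le j\le k}\sup|D^jf|,\qquad
 [f]_r=\sup_{x\ne y}\frac{|D^kf(x)-D^kf(y)|}{|x-y|^\theta},
\]
and $\|f\|_r=|f|_k+[f]_r$. For integer $r$ the number $[f]_r$ is the oscillation of $D^rf$. The rescaling $f\mapsto\rho^{-r}f(x_0+\rho\,\cdot)$ preserves $[f]_r$.

A nondecreasing function $\omega$ with $\omega(+0)=0$ is a \emph{modulus} of $f$ if
\[
 |D^kf(x)-D^kf(y)|\le\omega(|x-y|)\,|x-y|^\theta .
\]
We write $f\in C^r$ if $f$ has a modulus. This is the usual class for integer $r$ and the little H\"older class otherwise.

Let $\sigma_1(L)\ge\dots\ge\sigma_d(L)$ be the singular values of a matrix $L$. Put
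\[
 J_f=|\det Df|,\qquad Z(f)=\{y\mid f(y)=0,\ J_f(y)\ne0\}.
\]
In this section $C$ denotes varying constants that depend only on $d$ and $r$, and $\asymp$ means equality up to such factors.

\begin{theorem}\label{t-sum}
{\rm a)} If $f\colon B_2\to\R^d$ and $\|f\|_r<\infty$, then
\begin{equation}\label{sum}
 \sum_{y\in Z(f)\cap B_1}J_f(y)^s\le C\|f\|_r^{ds}.
\end{equation}

{\rm b)} The part of this sum over the points with $J_f(y)\le\eta$ tends to zero as $\eta\to0$, uniformly on every family of maps with bounded $\|f\|_r$ and a common modulus.
\end{theorem}

\begin{remark}
By \eqref{sum}, at most $C\|f\|_r^{ds}\eta^{-s}$ zeros in $B_1$ have $J_f\ge\eta$. The maps $(x_1,\dots,x_{d-1},\eta^{1+s}\sin(x_d/\eta^s))$ show that this order is exact.

The modulus in b) is needed. Let $d=2$ and $\theta>0$, take a smooth $\chi$ supported in $(3/4,3/2)$ with $\chi(1)=1$, and set
\[
 f(x)=\Big(x_1,\ \sum_{n\ge1}2^{-nr}\chi(2^nx_1)\sin(2^nx_2)\Big).
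\]
Then $\|f\|_r<\infty$, but the point $(2^{-n},0)$ has about $2^n$ preimages in $B_1$, each with $J_f^s=2^{-n}$.
\end{remark}

The theorem rests on four lemmas. Denote by $\mathcal N(Y,\eps)$ the least number of sets of diameter at most $\eps$ into which a set $Y$ can be split.

\begin{lemma}\label{l-poly}
There are $N$ and $M$, depending only on $d$ and $k$, with the following property. For every polynomial map $\Psi\colon\R^d\to\R^d$ of degree at most $k$, the set $\{\sigma_d(D\Psi)\ge1\}$ is a union of $N$ sets on each of which $|x-y|\le M|\Psi(x)-\Psi(y)|$.
\end{lemma}

\begin{lemma}\label{l-cover}
There is $\kappa=\kappa(d,r)>0$ with the following property. Let $[f]_r\le\kappa$ on a ball of radius $\rho$, let $1\le m\le d$, and let $Y$ be the set of zeros of $f$ in this ball at which $\sigma_m(Df)\ge\rho^{r-1}$. Then
\[
 \mathcal N(Y,\eps)\le C(\rho/\eps)^{d-m},\qquad 0<\eps\le\rho .
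\]
\end{lemma}

The third lemma eliminates $m$ variables. What matters is that the bound on $[h]_r$ does not involve $K$.

\begin{lemma}\label{l-elim}
There is $b=b(d,r)\ge s$ with the following property. Let $1\le m<d$, $K\ge2$, $\eps=K^{-b}$, and let $g\colon B(y_0,1/2)\to\R^d$ satisfy
\[
 g(y_0)=0,\qquad [g]_r\le1,\qquad |g|_k\le K,\qquad \sigma_m(Dg(y_0))\ge1/K .
\]
Then there are a map $h$ from $B_2\subset\R^{d-m}$ to $\R^{d-m}$ with $[h]_r\le C$ and $|h|_k\le K^C$, and an injection $y\mapsto\hat y$ of $Z(g)\cap B(y_0,\eps)$ into $Z(h)\cap B_1$, such that
\begin{gather}
 J_g(y)^s\asymp\eps^{d-m}J_h(\hat y)^s\prod_{i=1}^m\sigma_i(Dg(y_0))^s,\label{el1}\\
 \sigma_{m+1}(Dg(y))\le\eps^{r-1}/4\quad\Longrightarrow\quad|Dh(\hat y)|\le1.\label{el2}
\end{gather}
If $g$ has modulus $\omega$, then $h$ has modulus $C(\omega(t)+t^{1-\theta})$.
\end{lemma}

Since $|h|_k$ may be large, the induction on $d$ requires an estimate that depends on this quantity only logarithmically. Define the natural scale of $f$ at $y$ by
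\[
 \delta(y)=\min\Big\{1,\ \max_{1\le j<r}|D^jf(y)|^{1/(r-j)}\Big\}.
\]

\begin{lemma}\label{l-ind}
There is $\kappa_d\in(0,1]$, depending only on $d$ and $r$, with the following property. Let $f\colon B_2\to\R^d$ satisfy $[f]_r\le\kappa_d$ and $|f|_k\le\Lambda$, where $\Lambda\ge3$. Then for $0<t\le1$,
\begin{equation}\label{ind}
 \sum_{\substack{y\in Z(f)\cap B_1\\ |Df(y)|^s\le t\delta(y)}}J_f(y)^s\le C\,t^{1/(2k)}(\ln\Lambda)^C .
\end{equation}
\end{lemma}

For $t=1$ the restriction in \eqref{ind} is equivalent to $|Df(y)|\le1$.

We turn to the proofs.

\medskip

\textit{Proof of Lemma~\ref{l-poly}.} We use Kurdyka's quasi-convex decomposition in its version with parameters \cite[\S1]{KP}. It states that a semialgebraic set $V\subset\R^p\times\R^d$ is a finite union of semialgebraic sets $V_i$ such that, for every $c\in\R^p$, any two points $u,v$ of the fibre $V_{i,c}$ are joined in $V_{i,c}$ by an arc of length at most $M_0|u-v|$. The constant $M_0$ does not depend on $c$.

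Let $c$ be the vector of coefficients of $\Psi=\Psi_c$. The set
\[
 \{(c,u,x)\mid u=\Psi_c(x),\ \sigma_d(D\Psi_c(x))\ge1\}
\]
is semialgebraic. Its fibres over $(c,u)$ are discrete, hence finite. By cylindrical decomposition \cite{BCR} it is a finite union of graphs of continuous semialgebraic maps $x=\psi_i(c,u)$. After subdivision we may assume that their domains $V_i$ have the above property.

Fix $c$. By continuity, $\psi_i(c,\cdot)$ agrees near each point of $V_{i,c}$ with a local inverse of $\Psi_c$ whose differential at that point has norm at most $1$. So $\psi_i(c,\cdot)$ is locally $2$-Lipschitz, and therefore $2M_0$-Lipschitz on $V_{i,c}$. The images of these maps are the required sets. \qed

\medskip

\textit{Proof of Lemma~\ref{l-cover}.} After rescaling, the ball is $B_1$. Let $P$ be the Taylor polynomial of $f$ of degree $k$ at the origin. Then $|D(f-P)|\le\kappa$ on $B_1$, so
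\begin{equation}\label{Plip}
 |P(x)-P(y)|\le\kappa|x-y|,\qquad x,y\in Y.
\end{equation}
Let $\kappa\le1/2$. For $y\in Y$ the matrix $L=DP(y)$ then has $\sigma_m(L)\ge1/2$.

Split $Y$ according to the position of an $m\times m$ minor of $L$ of the largest absolute value. It suffices to treat the part where this minor is the upper left one. Write $x=(x',x'')$, $P=(P',P'')$ and $L=(L_{ij})_{i,j=1,2}$ according to $\R^d=\R^m\times\R^{d-m}$.

The $m$-th exterior power of $L$ has norm $\sigma_1(L)\cdots\sigma_m(L)$, so $|\det L_{11}|$ is at least $C^{-1}$ times this product. Every minor of order $m-1$ is at most $\sigma_1(L)\cdots\sigma_{m-1}(L)$ in absolute value. By Cramer's rule $|L_{11}^{-1}|\le C$. The entries of $L_{11}^{-1}L_{12}$ are, up to sign, minors of order $m$ divided by $\det L_{11}$, so they lie in $[-1,1]$.

Hence, for a suitable $C_0=C_0(d)$, the map $\Psi(x)=C_0(P'(x),x'')$ has $\sigma_d(D\Psi)\ge1$ on our part of $Y$. By Lemma~\ref{l-poly} and \eqref{Plip}, this part splits into $N$ sets on which
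\[
 |x-y|\le MC_0\big(\kappa|x-y|+|x''-y''|\big).
\]
If $MC_0\kappa\le1/2$, this gives $|x-y|\le2MC_0|x''-y''|$. It remains to split the unit ball of $\R^{d-m}$ into $C\eps^{m-d}$ sets of diameter at most $\eps/(2MC_0)$. \qed

\medskip

\textit{Proof of Lemma~\ref{l-elim}.} Take $y_0=0$ and choose orthonormal coordinates in the source and the target so that $L^0=Dg(0)$ is diagonal with decreasing nonnegative entries. Write $g=(u,v)$ and use the block notation above.

We have $|Dg(x)-L^0|\le K|x|^{\min\{1,r-1\}}$. For large $b$, therefore, $4\eps\le1/2$ and the values of $Dg$ on $B_{4\eps}$ lie in the convex set $\mathcal L=\{L\mid|L-L^0|\le1/(10K)\}$. For $L\in\mathcal L$,
\begin{equation}\label{blocks}
 |L_{11}^{-1}|\le\tfrac{10}9K,\qquad |L_{11}^{-1}L_{12}|\le\tfrac19,\qquad |L_{21}L_{11}^{-1}|\le\tfrac19,\qquad \det L_{11}\asymp\det L^0_{11}.
\end{equation}

On the set $|x'|,|z|\le2\eps$ the map $(x',z)\mapsto x'-(L^0_{11})^{-1}u(x',z)$ is $\frac1{10}$-Lipschitz and vanishes at the origin. By the contraction principle and the implicit function theorem, the zeros of $u$ in this set form a $C^k$ graph $\Gamma(z)=(\phi(z),z)$, $|z|\le2\eps$. Put
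\[
 h_0=v\circ\Gamma,\qquad h(z)=\eps^{-r}h_0(\eps z),\qquad \hat y=y''/\eps .
\]
With $L=Dg(\Gamma(z))$ we have $D\phi=-L_{11}^{-1}L_{12}$, $Dh_0=L_{22}-L_{21}L_{11}^{-1}L_{12}$, and
\[
 L=\begin{pmatrix}I&0\\L_{21}L_{11}^{-1}&I\end{pmatrix}
   \begin{pmatrix}L_{11}&0\\0&Dh_0\end{pmatrix}
   \begin{pmatrix}I&L_{11}^{-1}L_{12}\\0&I\end{pmatrix}.
\]
Taking determinants gives \eqref{el1}. The inverses of the outer factors have norm at most $10/9$, so comparison of the $(m+1)$-th singular values gives
\[
 \min\{9/(10K),\,|Dh_0|\}\le2\sigma_{m+1}(L).
\]
Since $\eps^{r-1}\le1/K$, this implies \eqref{el2}.

Repeated differentiation of $u\circ\Gamma=0$ shows that $|\Gamma|_k$ and $|h_0|_k$ are at most $K^C$. We claim that
\begin{equation}\label{hold}
 |D^kh_0(z)-D^kh_0(\tilde z)|\le C\big|D^kg(\Gamma(z))-D^kg(\Gamma(\tilde z))\big|+K^C|z-\tilde z|,
\end{equation}
where all these constants are independent of $b$. Put $W=(-L_{21}L_{11}^{-1},\ I)$.

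For $k=1$, the differential of $L\mapsto L_{22}-L_{21}L_{11}^{-1}L_{12}$ is $\dot L\mapsto W\dot L\binom{-L_{11}^{-1}L_{12}}{I}$. By \eqref{blocks} its norm on $\mathcal L$ is at most $2$, and \eqref{hold} follows.

For $k\ge2$ the chain rule gives
\[
 (0,D^kh_0)=D^k(g\circ\Gamma)=L\,D^k\Gamma+(D^kg\circ\Gamma)(D\Gamma,\dots,D\Gamma)+E,
\]
where $E$ is a polynomial in $D^jg\circ\Gamma$ and $D^j\Gamma$ with $1\le j<k$. Since $WL=(0,Dh_0)$ and $D^k\Gamma=(D^k\phi,0)$, multiplication by $W$ removes the first term:
\[
 D^kh_0=W\,(D^kg\circ\Gamma)(D\Gamma,\dots,D\Gamma)+WE .
\]
Here $|W|\le2$, $|D\Gamma|\le2$, $|D^kg|\le K$, $|E|\le K^C$, and $W$, $D\Gamma$, $E$ are $K^C$-Lipschitz in $z$. This proves \eqref{hold}.

Finally, enlarge $b$ so that $K^C\eps^{1-\theta}\le1$ for the constant in \eqref{hold}. This is possible because $\theta<1$. The assertions about $[h]_r$, $|h|_k$ and the modulus now follow by rescaling. \qed

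\medskip

\textit{Proof of Lemma~\ref{l-ind}.} Assume the lemma in all dimensions from $1$ to $d-1$; for $d=1$ nothing is assumed. It suffices to bound the sum over a finite set $Y$ of the zeros occurring in \eqref{ind}. Small constants $c\le1/4$ and $\kappa_d\le\min\{1,\kappa\}$ will be fixed in Step~2.

\smallskip

\emph{Step 1: localization.} Choose $y_1\in Y$ with the largest value $\delta_1=\delta(y_1)$, remove $Y_1=Y\cap B(y_1,c\delta_1)$ from $Y$, and repeat. The balls $B(y_i,c\delta_i/2)$ are disjoint, so $\sum_i\delta_i^d\le C$.

Fix $i$ and put $g(x)=\delta_i^{-r}f(y_i+\delta_ix)$ on $B_1$. Then $[g]_r\le\kappa_d$, and $J_f^s=\delta_i^dJ_g^s$ at corresponding points. Since $\delta\le\delta_i$ on $Y_i$, this set corresponds to a set $Y'\subset Z(g)\cap B_c$ on which $|Dg|^s\le t$. So it is enough to prove
\begin{equation}\label{goal}
 \sum_{y\in Y'}J_g(y)^s\le Ct^{1/(2k)}(\ln\Lambda)^C .
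\end{equation}

Let $\Lambda'=\max_{1\le j\le k}|D^jg(0)|$. We have $|D^jg(0)|=\delta_i^{j-r}|D^jf(y_i)|$, so the definition of $\delta$ gives $1\le\Lambda'\le\Lambda$. By Taylor's formula $|g|_k\le C_1\Lambda'$ with $C_1=C_1(d,r)\ge1$.

\smallskip

\emph{Step 2: the zeros are sparse.} Take $j$ with $|D^jg(0)|=\Lambda'$. By polarization, some component $g_l$ and some unit vector $e$ satisfy $|\partial_e^jg_l(0)|\ge c_0\Lambda'$, where $c_0=c_0(d,r)>0$. On $B_{2c}$ the difference $|D^jg-D^jg(0)|$ is at most $2cC_1\Lambda'$ if $j<k$, and at most $\kappa_d\Lambda'$ if $j=k$. Fix $c$ and $\kappa_d$ so small that $|\partial_e^jg_l|\ge c_0\Lambda'/2$ on $B_{2c}$.

Recall the sublevel estimate: if $|u^{(j)}|\ge1$ on an interval, then $\{|u|\le\rho\}$ has length at most $\mathrm{const}(j)\,\rho^{1/j}$ (see \cite{CCW}). For $\rho\le c$ the $\rho$-neighbourhood of $Y'$ lies in $B_{2c}\cap\{|g_l|\le C_1\Lambda'\rho\}$. Applying the estimate on lines parallel to $e$, we see that this neighbourhood has volume at most $C\rho^{1/k}$. Hence
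\begin{equation}\label{thin}
 \mathcal N(Y',\rho)\le C\rho^{1/k-d},\qquad0<\rho\le1,
\end{equation}
the case $\rho>c$ being trivial.

\smallskip

\emph{Step 3: the first gap.} For $y\in Y'$ define integer powers of two $\rho_1\ge\dots\ge\rho_d$ by
\[
 2\rho_i\le\sigma_i(Dg(y))^s<4\rho_i .
\]
Then $\rho_1\le t/2$. With $b$ from Lemma~\ref{l-elim}, put
\[
 K(\rho)=C_1\Lambda\rho^{1-r},\qquad\eps(\rho)=K(\rho)^{-b}\le\rho,\qquad\gamma=4^{-1-s}.
\]
Let $m$ be the least index with $\rho_{m+1}<\gamma\eps(\rho_m)$, and let $m=d$ if there is none. Call $(\rho_1,\dots,\rho_m)$ the \emph{type} of $y$.

For $i<m$ we have $\rho_{i+1}\ge\gamma\eps(\rho_i)$, whence $\ln(\Lambda/\rho_{i+1})\le C\ln(\Lambda/\rho_i)$. Writing $\Theta=\ln(\Lambda/\rho_1)$, we obtain $\ln K(\rho_m)\le C\Theta$. We also see that at most $C\Theta^d$ types begin with a given $\rho_1$.

Let $T\subset Y'$ consist of the points of one type. Split it by \eqref{thin} at scale $\rho_1$. Then, for $i=1,\dots,m$, split each piece of diameter at most $\rho_i$ by Lemma~\ref{l-cover} with index $i$, using the ball of radius $\rho_i$ about a point of the piece. These balls lie in $B_1$. For $0<\eps\le\rho_m$ we get
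\begin{equation}\label{count}
 \mathcal N(T,\eps)\le C\rho_1^{1/k-d}\Big(\frac{\rho_m}\eps\Big)^{d-m}\prod_{i=1}^{m-1}\Big(\frac{\rho_i}{\rho_{i+1}}\Big)^{d-i}
 =\frac{C\rho_1^{1/k}}{\rho_1\cdots\rho_m\,\eps^{d-m}} .
\end{equation}

\smallskip

\emph{Step 4: summation.} We claim that
\begin{equation}\label{type}
 \sum_{y\in T}J_g(y)^s\le C\rho_1^{1/k}\Theta^C .
\end{equation}
If $m=d$, then \eqref{count} with $\eps\to0$ bounds the cardinality of $T$. As $J_g^s\le4^d\rho_1\cdots\rho_d$ on $T$, the claim follows.

Let $m<d$. Take $K=K(\rho_m)$, $\eps=\eps(\rho_m)$, and a piece $T'\subset T$ of diameter at most $\eps$. Apply Lemma~\ref{l-elim} at a point $y_0\in T'$. On $T'$ we have $\sigma_{m+1}(Dg)\le(4\gamma\eps)^{r-1}=\eps^{r-1}/4$, so $|Dh(\hat y)|\le1$ by \eqref{el2}.

Since $[h]_r\le C$, the induction hypothesis with $t=1$ applies to a small constant multiple of $h$. It gives
\[
 \sum_{y\in T'}J_h(\hat y)^s\le C(\ln K)^C\le C\Theta^C .
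\]
By \eqref{el1} the contribution of $T'$ to \eqref{type} is at most $C\rho_1\cdots\rho_m\eps^{d-m}\Theta^C$. Multiplying by \eqref{count} proves \eqref{type}.

Finally, $\Theta\le(1+\ln(1/\rho_1))\ln\Lambda$. Summing \eqref{type} over the types with a given $\rho_1$, and then over dyadic $\rho_1\le t$, gives \eqref{goal}. \qed

\medskip

\textit{Proof of Theorem~\ref{t-sum}.} For a), the case $\|f\|_r=0$ is trivial. Otherwise apply Lemma~\ref{l-ind} to $\kappa_df/\|f\|_r$ with $t=1$ and $\Lambda=3$.

For b), we may assume that $\|f\|_r\le\kappa_d$ throughout the family, and that the common modulus satisfies $0<\omega\le1$ on $(0,\infty)$. We divide $Z(f)\cap B_1$ into three groups.

Take $\ell\in(0,1/2]$, put $\omega_0=\omega(4\ell)$, and choose $\delta_0\in(0,1)$ with $(\delta_0/\ell)^{r-j}\le\omega_0$ for $1\le j<r$. The first group consists of the zeros with $\delta(y)\le\delta_0$. Cover it by $C\ell^{-d}$ balls $B(y_0,\ell)$ centred at its points, and consider
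\[
 g(x)=\kappa_d\,\omega_0^{-1}\ell^{-r}f(y_0+\ell x),\qquad x\in B_2 .
\]
Then $[g]_r\le\kappa_d$. At all points coming from the first group, including the origin, $|D^jg|\le1$ for $1\le j<r$. If $r=k$, then also $|D^kg|\le1/\omega_0$. So in all cases $|g|_k\le C/\omega_0$. Since $J_f^s=(\omega_0/\kappa_d)^{ds}\ell^dJ_g^s$, Lemma~\ref{l-ind} with $t=1$ bounds the total contribution of the first group by
\[
 C\omega_0^{ds}\big(\ln(C/\omega_0)\big)^C .
\]
This is as small as we wish if $\ell$ is small. Fix such $\ell$ and the corresponding $\delta_0$.

The second group consists of the zeros with $\delta(y)>\delta_0$ and $|Df(y)|\le\sigma$, where $\sigma\le1/2$ and $\sigma^s\le\delta_0$. By Lemma~\ref{l-ind} it contributes at most $C(\sigma^s/\delta_0)^{1/(2k)}$. Fix $\sigma$ making this small too.

The remaining zeros have $|Df(y)|>\sigma$. If $d=1$, none of them has $J_f\le\eta$ once $\eta\le\sigma$. If $d>1$, apply Lemma~\ref{l-elim} with $m=1$ and $K=1/\sigma$ in at most $C\eps^{-d}$ balls centred at these zeros and covering them. The resulting maps $h$ have bounded $\|h\|_r$ and a common modulus. Moreover, $J_f(y)/J_h(\hat y)$ lies between positive constants depending only on $d$, $r$ and $\sigma$. Induction on $d$ finishes the proof. \qed

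\section{The largest weight for transfer operators}\label{s-2}

Let $X$ be a closed Riemannian manifold of dimension $d$. For a $C^1$ map $\alpha\colon X\to X$ the singular values of $D\alpha$ and the Jacobian $J_\alpha=|\det D\alpha|$ are computed in the Riemannian metric. The class $C^r$ is defined in charts. A family of maps is \emph{bounded in $C^r$} if the maps are uniformly Lipschitz and their expressions in a fixed finite atlas have uniformly bounded $\|\cdot\|_r$.

\begin{theorem}\label{t-op}
Let $\alpha\colon X\to X$ be of class $C^r$. Then \eqref{main} holds, with a bound that is uniform on families bounded in $C^r$. If $a\in C(X)$ and $0\le a\le\mathrm{const}\cdot J_\alpha^s$, then \eqref{PF} defines a transfer operator on $C(X)$.
\end{theorem}

\begin{theorem}\label{t-char}\textup{(the largest weight)}
Let $w$ be a continuous nonnegative function on the cone $\{\sigma_1\ge\dots\ge\sigma_d\ge0\}$, and let $A$ be given by \eqref{PF} with $a=w(\sigma_1(D\alpha),\dots,\sigma_d(D\alpha))$. The following conditions are equivalent:

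{\rm i)} $A$ is a transfer operator on $C(X)$ for every $C^r$ self-map of every closed Riemannian $d$-manifold $X$;

{\rm ii)} the function $A1$ is bounded for every $C^r$ self-map of the flat torus $\R^d/\mathbb Z^d$;

{\rm iii)} on each bounded part of the cone, $w(\sigma)\le\mathrm{const}\cdot(\sigma_1\cdots\sigma_d)^{1/(r-1)}$.
\end{theorem}

\textit{Proof of Theorem~\ref{t-op}.} Cover $X$ by finitely many coordinate balls so small that $\alpha$ maps the double of each into a chart. One cover serves a whole bounded family. Coordinate and Riemannian Jacobians are comparable, and subtracting a constant from a map changes neither $\|\cdot\|_r$ nor the modulus. So Theorem~\ref{t-sum} gives \eqref{main} and
\begin{equation}\label{tail}
 \lim_{\eta\to0}\ \sup_{x\in X}\sum_{y\in\alpha^{-1}(x),\ J_\alpha(y)\le\eta}J_\alpha(y)^s=0 .
\end{equation}

If $f\in C(X)$ has compact support in $\{J_\alpha>0\}$, then $Af$ is continuous, by a partition of unity and the inverse function theorem. For general $f$, take a continuous $\chi\colon[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. By \eqref{tail}, the continuous functions $A(\chi(J_\alpha/\eta)f)$ converge to $Af$ uniformly as $\eta\to0$. Positivity and the identity $A(g\circ\alpha\cdot f)=gAf$ are clear. \qed

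\medskip

\textit{Proof of Theorem~\ref{t-char}.} Theorem~\ref{t-op} shows that iii) implies i), and i) clearly implies ii). Suppose that iii) fails.

If $w(\sigma^0)>0$ at a point with $\sigma^0_d=0$, take a smooth map that equals $\mathrm{diag}(\sigma^0)x$ near the origin. Then $A1(0)=\infty$.

Otherwise there is a sequence of points $\sigma$ with $\sigma_d>0$ that converges to some $\sigma^0$ and along which $w(\sigma)(\sigma_1\cdots\sigma_d)^{-s}\to\infty$. By continuity of $w$, the number $m$ of nonzero coordinates of $\sigma^0$ is less than $d$. Let $L^0=\mathrm{diag}(\sigma^0)$, and take a smooth periodic $f_0\colon\R^d\to\R^d$ equal to $L^0x$ in a small neighbourhood of the origin.

In this neighbourhood choose cubes $Q_n=z_n+[-\ell_n,\ell_n]^d$ and smooth functions $\chi_n$ with disjoint supports, such that $\chi_n=1$ near $Q_n$. For $\eps_n>0$ and a term $\sigma$ of our sequence, define $q^n\colon\R^d\to\R^d$ by
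\[
 q^n_i(x)=\sigma_ix_i\quad(i\le m),\qquad
 q^n_i(x)=\sigma_i\lambda_i\sin(x_i/\lambda_i),\quad\lambda_i=(\sigma_i/\eps_n)^s\quad(i>m).
\]
If $\sigma$ is close enough to $\sigma^0$, then all $\lambda_i\le1$, and on the unit cube both the supremum and $\|\cdot\|_r$ of $q^n-L^0$ are at most $C\eps_n$. So we can fix the $\eps_n$ in advance in such a way that, for all such choices of $\sigma=\sigma(n)$, the series
\[
 f(x)=f_0(x)+\sum_n\chi_n(x)\,(q^n-L^0)(x-z_n)
\]
converges uniformly and in $\|\cdot\|_r$. Its terms are smooth, so it defines a $C^r$ self-map $\alpha$ of the torus.

Near $Q_n$ we have $f(x)=L^0z_n+q^n(x-z_n)$. Hence $L^0z_n$ has at least $\prod_{i>m}\ell_n/(2\pi\lambda_i)$ preimages at which $D\alpha=\mathrm{diag}(\sigma)$. We may assume $\sigma_i\ge\sigma_i^0/2$ for $i\le m$. Then
\[
 A1(L^0z_n)\ge c_n\,w(\sigma)(\sigma_1\cdots\sigma_d)^{-s},
\]
where $c_n>0$ does not depend on $\sigma$. Taking $\sigma(n)$ far enough along the sequence makes this exceed $n$. So ii) fails. \qed

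\section{Folding entropy and \emph{t}-entropy}\label{s-3}

We first collect the facts we need about $t$-entropy. Write $\mu[g]=\int g\,d\mu$, and let $M_\alpha(X)$ be the set of $\alpha$-invariant Borel probability measures.

For finite nonnegative Borel measures $\mu,\nu$ on $X$, the sup-sums principle \cite[Theorems~7 and~10]{BL19} reads
\begin{equation}\label{supsums}
 \KL(\mu\Vert\nu):=-\int_X\ln\frac{d\nu_{ac}}{d\mu}\,d\mu=\sup_G\sum_{g\in G}\mu[g]\ln\frac{\mu[g]}{\nu[g]} .
\end{equation}
Here $\nu_{ac}$ is the part of $\nu$ absolutely continuous with respect to $\mu$, the supremum is over finite continuous partitions of unity, and terms with $\mu[g]=0$ vanish. The last expression shows that $\KL$ is jointly weakly lower semicontinuous. The middle one shows that it ignores the singular part of $\nu$.

For a transfer operator $A$ and $\mu\in M_\alpha(X)$, the $t$-entropy is given by \cite[Theorem~18]{BL19}
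\begin{equation}\label{tau}
 \tau(\mu)=-\sup_{n\ge1}\frac1n\KL(\mu\Vert A^{*n}\mu).
\end{equation}
By \cite[Theorem~5.6]{ABL}, for $\varphi\in C(X)$ the operator $A_\varphi f=A(e^\varphi f)$ satisfies
\begin{equation}\label{vp}
 \lim_{n\to\infty}\frac1n\ln\|A_\varphi^n\|=\max_{\mu\in M_\alpha(X)}\big(\mu[\varphi]+\tau(\mu)\big).
\end{equation}

Let $\mu$ be any Borel probability measure, and let $\mu=\int\mu_x\,d(\alpha_*\mu)(x)$ be its disintegration over the fibres of $\alpha$. The \emph{folding entropy} of Ruelle \cite{Rue} is
\[
 H(\alpha,\mu)=-\int_X\ln p\,d\mu\in[0,\infty],\qquad p(y)=\mu_{\alpha(y)}(\{y\}).
\]
It is the supremum of the conditional entropies $H_\mu(\xi\mid\alpha^{-1}\mathcal B)$ over finite partitions $\xi$, where $\mathcal B$ is the Borel $\sigma$-algebra. For invariant $\mu$ each of these is at most $H_\mu(\xi\mid\bigvee_{i\ge1}\alpha^{-i}\xi)$, and so at most the Kolmogorov---Sinai entropy. The standard entropy bound for $C^1$ maps \cite{Wal} therefore gives
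\begin{equation}\label{bound}
 H(\alpha,\mu)\le d\,\ln^+\max|D\alpha|,\qquad\mu\in M_\alpha(X).
\end{equation}

\begin{theorem}\label{t-tau}\textup{($t$-entropy via folding entropy)}
For every operator $A$ from Theorem~\ref{t-op} and every $\mu\in M_\alpha(X)$,
\[
 \tau(\mu)=H(\alpha,\mu)+\mu[\ln a].
\]
\end{theorem}

\begin{corollary}\label{c-vp}
Let $\alpha\colon X\to X$ be of class $C^r$, let $\beta\ge1/(r-1)$ and $\varphi\in C(X)$. Put $S_n\varphi=\sum_{i=0}^{n-1}\varphi\circ\alpha^i$. Then
\[
 \lim_{n\to\infty}\frac1n\ln\max_{x\in X}\sum_{y\in\alpha^{-n}(x)}J_{\alpha^n}(y)^\beta e^{S_n\varphi(y)}
 =\max_{\mu\in M_\alpha(X)}\big(H(\alpha,\mu)+\mu[\beta\ln J_\alpha+\varphi]\big),
\]
where the common value may be $-\infty$.
\end{corollary}

\begin{theorem}\label{t-usc}
Let $C^r$ maps $\alpha_n\colon X\to X$ be bounded in $C^r$ and converge to $\alpha$ in $C^1$. Let probability measures $\mu_n$ converge weakly to $\mu$. Assume one of the following:

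{\rm a)} $\ln J_{\alpha_n}\in L^1(\mu_n)$ for all $n$, and $\ln J_\alpha\in L^1(\mu)$;

{\rm b)} each $\mu_n$ is $\alpha_n$-invariant.

\noindent Then
\begin{equation}\label{usc}
 \limsup_{n\to\infty}\bigg(H(\alpha_n,\mu_n)+\frac{\mu_n[\ln J_{\alpha_n}]}{r-1}\bigg)\le H(\alpha,\mu)+\frac{\mu[\ln J_\alpha]}{r-1}.
\end{equation}
For every $d$ and $r$ this fails if $1/(r-1)$ is replaced by a smaller number, even for invariant measures of a single $C^r$ map of the $d$-torus.
\end{theorem}

\begin{remark}
Liao and Wang \cite{LW} proved that the folding entropy of a $C^r$ map is upper semicontinuous on sets of measures with a uniform degenerate rate, which is a uniform integrability condition on $\ln J_\alpha$. Under such a condition the integrals in \eqref{usc} converge and cancel. Theorem~\ref{t-usc} dispenses with the condition and bounds the jump of folding entropy by the jump of the integral, with the exact constant. The recent results on symbolic extensions in arbitrary dimension \cite{LY,DN} concern a different pair of quantities, the Kolmogorov---Sinai entropy and the positive Lyapunov exponents of invariant measures.
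\end{remark}

The proofs use a computation familiar from the theory of $g$-measures \cite{Led}.

\begin{lemma}\label{l-KL}
Let $\alpha$ be a $C^1$ map, and let $a\in C(X)$ be nonnegative, vanish on $\{J_\alpha=0\}$, and have bounded sums over the fibres of $\alpha$. For a probability measure $\mu$ define $\nu$ by $\nu[f]=(\alpha_*\mu)[Af]$, with $A$ as in \eqref{PF}. If $H(\alpha,\mu)<\infty$ or $\mu[\ln a]>-\infty$, then
\[
 -\KL(\mu\Vert\nu)=H(\alpha,\mu)+\mu[\ln a].
\]
\end{lemma}

\textit{Proof.} The set $\{J_\alpha>0\}$ is covered by countably many inverse branches, so $A$ preserves Borel measurability. We have $\nu=\int\nu_x\,d(\alpha_*\mu)(x)$, where $\nu_x$ gives mass $a(y)$ to each $y\in\alpha^{-1}(x)$.

If $\mu\{a=0\}>0$, then both sides equal $-\infty$, because $\nu\{a=0\}=0$. Otherwise almost every $\mu_x$ lives on the countable set $\alpha^{-1}(x)\cap\{a>0\}$. Put $q=p/a$ on $\{a>0\}$ and $q=0$ elsewhere. Then $\mu_x=q\nu_x$, so $\mu=q\nu$ and $\KL(\mu\Vert\nu)=\mu[\ln q]$. The hypothesis allows us to split this integral into $\mu[\ln p]-\mu[\ln a]$. \qed

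\medskip

\textit{Proof of Theorem~\ref{t-tau}.} If $\mu\{a=0\}>0$, then both sides are $-\infty$ by \eqref{tau} and \eqref{bound}. Otherwise the preceding proof gives $\mu[f]=\mu[A(qf)]$ for nonnegative Borel $f$. Iterating, we obtain
\[
 \mu[f]=\mu\Big[A^n\Big(f\prod_{i=0}^{n-1}q\circ\alpha^i\Big)\Big].
\]
The negative part of $\ln q$ is $\mu$-integrable, since $\mu[1/q]\le\mu[A1]$. So invariance of $\mu$ gives $\KL(\mu\Vert A^{*n}\mu)=n\mu[\ln q]$ for all $n$. Now apply \eqref{tau}, \eqref{bound} and Lemma~\ref{l-KL}. \qed

\medskip

\textit{Proof of Corollary~\ref{c-vp}.} Apply \eqref{vp} and Theorem~\ref{t-tau} with $a=J_\alpha^\beta$, noting that $\|A_\varphi^n\|=\max A_\varphi^n1$. \qed

\medskip

\textit{Proof of Theorem~\ref{t-usc}.} Let $A_n$ and $A$ be given by \eqref{PF} for the maps $\alpha_n$ and $\alpha$, with weights $J_{\alpha_n}^s$ and $J_\alpha^s$. Put $\nu_n[f]=(\alpha_{n*}\mu_n)[A_nf]$ and $\nu[f]=(\alpha_*\mu)[Af]$. By Theorem~\ref{t-op} the functions $A_n1$ are uniformly bounded. So we may pass to a subsequence that realizes the upper limit in \eqref{usc} and along which $\nu_n$ converges weakly to a finite measure $\nu'$.

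Let $U=\{J_\alpha>0\}$. If $f\in C(X)$ has compact support in $U$, then $A_nf\to Af$ uniformly, because local inverse branches persist and converge under $C^1$ perturbations. It follows that $A1$ is bounded and that $\nu$ is the restriction of $\nu'$ to $U$.

Suppose that $\mu(U)=1$, which is automatic in case a). The measure $\nu'-\nu$ lives on the critical set, so it is singular with respect to $\mu$. By \eqref{supsums},
\[
 \KL(\mu\Vert\nu)=\KL(\mu\Vert\nu')\le\liminf_{n\to\infty}\KL(\mu_n\Vert\nu_n).
\]
By Lemma~\ref{l-KL} this is \eqref{usc}. In case b) the lemma applies because $\mu$ is $\alpha$-invariant and \eqref{bound} holds.

Suppose that $\mu(U)<1$, so that we are in case b). For every $\eta>0$ we have $\limsup\mu_n[\ln J_{\alpha_n}]\le\mu[\ln(J_\alpha+\eta)]$, and the right side tends to $-\infty$ as $\eta\to0$. The entropies $H(\alpha_n,\mu_n)$ are bounded by \eqref{bound}. So the left side of \eqref{usc} is $-\infty$.

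For sharpness we use the construction of small horseshoes due to Misiurewicz and Buzzi \cite{Mis,Buz}. Put
\[
 c_n=1+\frac1n,\qquad\ell_n=\frac1{10n^2},\qquad N_n=\frac{4^{n/r}}{n^3},\qquad I_n=\Big[c_n-\frac{\ell_n}2,\,c_n+\frac{\ell_n}2\Big].
\]
Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define a self-map $u$ of the circle $\R/10\mathbb Z$ by $u(x)=4x$ on $[-1/2,1/2]$, by
\[
 u(x)=\sum_{n\ge n_0}4^{-n}\chi\Big(\frac{x-c_n}{\ell_n}\Big)\Big(c_n+\ell_n\sin\frac{N_n(x-c_n)}{\ell_n}\Big)
\]
on $[3/4,3]$ with a large $n_0$, and smoothly elsewhere. The $n$-th term has $\|\cdot\|_r$ of order at most $4^{-n}(N_n/\ell_n)^r=O(n^{-r})$, so $u\in C^r$.

The interval $I_n$ contains $m_n\asymp N_n$ disjoint intervals that $u$ maps diffeomorphically onto $4^{-n}I_n$, with $|u'|\asymp4^{-n}N_n$. So $u^{n+1}$ has an invariant set in $I_n$ on which it is the full shift on $m_n$ symbols. Average the images of the uniform Bernoulli measure under $u^0,\dots,u^n$ to get a $u$-invariant measure $\mu_n$. These measures converge to the unit mass $\mu$ at $0$, and
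\[
 H(u,\mu_n)=\frac{\ln m_n}{n+1}\to\frac{\ln4}r,\qquad
 \mu_n[\ln|u'|]=\frac{\ln N_n+O(1)}{n+1}\to\frac{\ln4}r .
\]
On the other hand, $H(u,\mu)=0$ and $\mu[\ln|u'|]=\ln4$. So \eqref{usc} with a coefficient $\beta$ in place of $1/(r-1)$ requires $(1+\beta)/r\le\beta$, that is, $\beta\ge1/(r-1)$.

For $d>1$, take the product of $u$ with the identity map of a $(d-1)$-torus, and the products of the measures with a point mass. \qed

\end{document}
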